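# Training Sequences from Sums

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In Gold's model of inductive inference [6], a machine reads the values of a recursive function and must eventually settle on a program for it. The model has been extended to teams of machines [8,9] and to machines that consult related functions while they learn [3,7]. Angluin, Gasarch and Smith [1] proved that earlier learning can be indispensable. Their main theorem provides sets of sequences $\langle f_1,\ldots,f_n\rangle$ in which each $f_i$ can be learned with the help of programs for all its predecessors, but not if any one of those programs is withheld.

The first proof was a direct construction [5]. The simplest earlier proof known to us is the reduction that replaced it [1, Theorem 3]. It splits the last function into *plies*, one for each residue class of arguments, and stores a program for each ply in an earlier function. A machine that can do without one ply is converted, by translating both its input and its conjectures, into a machine that learns every recursive function. This contradicts a theorem of Gold. A second construction [1, Lemma 1] combines sets of different lengths to extend the conclusion from the last position to every position.

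We use one rule instead:

> Each $f_i$ is either constant or computed by the program $f_1(0)+\cdots+f_{i-1}(0)$.

A machine that lacks one summand may see only zeros, whatever $f_i$ is. The plies, both translations and the second construction all disappear. We keep from [1] the plan of making the visible functions trivial and ending with Gold's diagonal argument, which is given in full. Splitting a secret into summands is folklore in cryptography, and [1] notes an analogy with secret sharing for its results on parallel learning. Section III contains the entire proof.

The introduction of [1] words the theorem more strongly, with a single sequence defeating a given machine at every position. There is also a version for teams of $n-1$ machines at the last position [1, Theorem 5], whose proof cites Smith's team hierarchy theorem [9]. Section IV proves one statement containing both versions, for teams of any finite size. It is independent of Section III. Neither section assumes any result on inductive inference or uses the recursion theorem.

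## II. Definitions, Notation and Conventions

Fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$. Recursive functions are total. We write $c_a$ for the constant function with value $a$, and $p_a$ for a program for $c_a$ found effectively from $a$. A *string* is a nonempty finite sequence of natural numbers, regarded as an initial segment of a function.

*Definition:* An *inductive inference machine* (IIM) is an algorithm $M$ from strings to programs. It *identifies* $f$ if there is a program $e$ for $f$ such that $M(\sigma)=e$ for all sufficiently long initial segments $\sigma$ of $f$. A *sequence IIM* (SIIM) also receives a finite list $P$ of programs, its *preamble*. Fixing $P$ gives an IIM $[M,P]$. We say that $M$ identifies $f$ *from* $P$ if $[M,P]$ identifies $f$.

*Definition:* Let $S$ be a set of $n$-tuples of recursive functions, let $1\le i\le n$, and let $J\subseteq\{1,\ldots,i-1\}$. An SIIM *learns position $i$ from $J$* if, for every $\langle f_1,\ldots,f_n\rangle\in S$, it identifies $f_i$ from every list of programs for the $f_j$ with $j\in J$, taken in order.

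*Definition:* $S\in\mathrm{S}^n\mathrm{EX}$ if one SIIM learns each position $i$ from $\{1,\ldots,i-1\}$. The set $S$ is *strictly nonredundant* if no SIIM learns any position $i$ from a proper subset of $\{1,\ldots,i-1\}$. It is *nonredundant* if this holds for $i=n$.

*Convention:* Any machine can be made total. On input $\sigma$, return its answer on the longest prefix of $\sigma$ on which it halts within $|\sigma|$ steps, or $0$ if there is none. Whatever it identified from a given preamble is still identified. So the machines we build may be partial, and the machines we defeat are assumed total.

## III. Learning Sequences by Addition

We begin with Gold's argument [6]. The main theorem needs only $D=\mathbb N$.

**LEMMA 1.** Let $D$ be an infinite recursive set. No IIM identifies every recursive function that vanishes outside $D$.

*Proof:* Suppose $M$ does, and consider only strings and functions that vanish outside $D$. Every string $\sigma$ begins two different recursive functions, and $M(\sigma)$ is wrong for at least one of them. Hence $\sigma$ has an extension $\tau$ with $M(\tau)\ne M(\sigma)$. Starting from $\langle0\rangle$, repeatedly search for such an extension. The union of the strings found is a recursive function on which $M$ does not converge, a contradiction. ⊠

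**THEOREM 2.** For every $n\ge1$, the following set of tuples of recursive functions is a strictly nonredundant member of $\mathrm{S}^n\mathrm{EX}$:
$$A_n=\{\langle f_1,\ldots,f_n\rangle \mid \text{each } f_i \text{ is constant or equals } \varphi_{f_1(0)+\cdots+f_{i-1}(0)}\}.$$
One SIIM witnesses membership for all $n$.

*Proof:* Given the preamble $e_1,\ldots,e_{i-1}$ and values of $f$, conjecture $p_{f(0)}$ as long as the values are all equal. Otherwise conjecture $\varphi_{e_1}(0)+\cdots+\varphi_{e_{i-1}}(0)$. This machine witnesses $A_n\in\mathrm{S}^n\mathrm{EX}$.

Suppose $M$ learns position $i$ from a set $J$ that omits some $j<i$. Let $P$ consist of $|J|$ copies of $p_0$. Given any recursive function $\varphi_e$, put $\varphi_e$ in position $i$, put $c_e$ in position $j$, and put $c_0$ everywhere else. This tuple is in $A_n$, and $P$ lists programs for its positions in $J$. Thus $[M,P]$ identifies every recursive function, contrary to Lemma 1. ⊠

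Some form of Lemma 1 is unavoidable, since a machine identifying all recursive functions would need no preamble on any set.

Theorem 3 of [1] is stated for particular sets. For completeness we recover it as well, again without translating inputs or conjectures.

**COROLLARY 3.** For $n\ge1$, let $S_{n+1}$ consist of the tuples $\langle c_{a_0},\ldots,c_{a_{n-1}},f\rangle$ such that $f$ is recursive and $\varphi_{a_j}(x)=f(nx+j)$ for all $x$ and all $j<n$. Then $S_{n+1}$ is a nonredundant member of $\mathrm{S}^{n+1}\mathrm{EX}$.

*Proof:* Given fewer than $n$ programs, conjecture the constant function with the first value seen. Given $n$ programs, run them on $0$ to find the $a_j$, and output a program for $nx+j\mapsto\varphi_{a_j}(x)$.

Suppose the program for $c_{a_j}$ can be omitted. Every recursive $f$ vanishing outside $D=\{nx+j\mid x\in\mathbb N\}$ ends a tuple with $a_l=p_0$ for all $l\ne j$. One preamble then serves for all these $f$, contrary to Lemma 1. ⊠

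## IV. Defeating a Team with One Sequence

So far, as in Theorem 3 and Lemma 1 of [1], the tuple on which a machine fails may depend on the position and on the omitted program. We now remove this dependence.

A special case shows the idea. Let each of $m$ programs be $p_0$ or $p_1$. There are $2^m$ full preambles, but only $2^m-1$ shorter ones. A machine given a short preamble therefore acts as one of $2^m-1$ IIMs, while a full preamble can select among $2^m$ IIMs. Counting fixed preambles in this way is due to [1, Section V].

The next lemma, a form of Smith's theorem [9], says that one extra machine is enough. Its proof draws on identification by enumeration [6], stabilizing strings [2], and Pitt's idea of letting each team member guess how much convergence occurs [8].

**LEMMA 4.** For every set $T$ of $t$ IIMs there are IIMs $L_0,\ldots,L_t$ with the following property. For each $a\in\mathbb N$, some $L_k$ identifies infinitely many recursive functions $g$ with $g(0)=a$ that no member of $T$ identifies.

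*Proof:* Say that a machine *changes* between a string $\sigma$ and an extension $\tau$ if it is not constant on $\{\rho\mid\sigma\subseteq\rho\subseteq\tau\}$. A *$k$-step* from $\sigma$ is a proper extension $\tau$ such that at least $k$ members of $T$ change between $\sigma$ and $\tau$. This relation is decidable. Let $G(k,\sigma)$ be a program that starts at $\sigma$, repeatedly searches for a $k$-step from its current string, and computes the union of the strings found.

On input $g$, the machine $L_k$ lists the programs $G(k,\sigma)$ with $\sigma(0)=g(0)$ in a fixed order. It runs them in turn and conjectures the first that agrees with the data so far.

Fix $a$, and consider only strings that begin with $a$. Let $k$ be the largest number such that every string has a $k$-step, so that $0\le k\le t$. All the programs $G(k,\sigma)$ are then total. Hence $L_k$ identifies each function they compute, by converging to its first program in the list.

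By maximality, some $\sigma$ has no $(k+1)$-step. Take a $k$-step $\tau$ from $\sigma$, and let $C$ be the set of exactly $k$ machines that change between them. No member of $T-C$ changes beyond $\tau$, since that would give a $(k+1)$-step from $\sigma$. Consequently every $k$-step beyond $\tau$ changes every member of $C$.

For $v\in\mathbb N$, let $g_v$ be computed by $G(k,\tau v)$, where $\tau v$ is $\tau$ followed by $v$. These functions are distinct. Members of $C$ converge on none of them. Every other member of $T$ keeps its conjecture from $\tau$, and so identifies at most one of them. Thus all but finitely many $g_v$ are as required. ⊠

We let each function name its own learner, as in the self-learning classes of Case and Kötzing [4].

*Definition:* $U_n$ is the set of tuples $\langle f_1,\ldots,f_n\rangle$ of recursive functions such that, for each $i$, the SIIM with program $f_i(0)$ identifies $f_i$ from every list of programs for $f_1,\ldots,f_{i-1}$.

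**THEOREM 5.** One SIIM witnesses $U_n\in\mathrm{S}^n\mathrm{EX}$ for all $n$. For every $n$ and every finite team of SIIMs, there are $\langle f_1,\ldots,f_n\rangle\in U_n$ and programs $e_1,\ldots,e_n$ for these functions such that, for every $i$, no team member identifies $f_i$ from any proper subsequence of $e_1,\ldots,e_{i-1}$.

*Proof:* The witness reads $f(0)$ and runs that program on its own preamble and data.

Fix a team of $s$ machines. Call $\langle e_1,\ldots,e_m\rangle$ *hard* if these programs and the functions they compute satisfy the second assertion with $n=m$. We prove the following by induction on $m$. The case $m=n$, $q=1$ is the theorem.

> For every $q\ge1$ there are sets $B_1,\ldots,B_m$, each consisting of $q$ programs for distinct recursive functions, such that every tuple in $B_1\times\cdots\times B_m$ is hard.

The empty tuple is hard, which settles $m=0$. To pass to $m+1$, fix $q$, choose $r>s(2q)^m$, and take sets $B_1,\ldots,B_m$ of size $qr$ from the induction hypothesis. Split each $B_j$ into $r$ blocks of size $q$. This splits the product into $r^m$ *boxes*, which we number from $0$.

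Let $T$ consist of the IIMs $[M,P]$, where $M$ is in the team and $P$ is a proper subsequence of a tuple in the product. Such a $P$ is given by a set of at most $m-1$ positions and a program for each. Hence
$$t=|T|\le s\,2^m(qr)^{m-1}<r^m.$$
(For $m=0$, the set $T$ is empty and there is one box.) Take $L_0,\ldots,L_t$ from Lemma 4.

Define an SIIM $N$ as follows. It runs its $m$ preamble programs on a fixed initial segment, long enough to distinguish the functions within each $B_j$. From a finite table it finds the number $k$ of the box with those functions. If $k\le t$, it runs $L_k$ on its data. In all other cases it diverges.

Let $a$ be a program for $N$. Lemma 4 gives a $k\le t$ and $q$ distinct recursive functions $g$ with $g(0)=a$ that are identified by $L_k$ and by no member of $T$. Let $B_{m+1}$ contain one program for each. Since $k<r^m$, there is a box numbered $k$. Shrink $B_1,\ldots,B_m$ to its blocks.

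Consider any tuple in the new product, with last function $g$. Its first $m$ entries form a hard tuple. Given any programs for its first $m$ functions, the machine $N$ named by $g(0)$ runs $L_k$ and identifies $g$. So the tuple of functions is in $U_{m+1}$. A team member given a proper subsequence of the first $m$ entries acts as a member of $T$, and fails on $g$. The tuple is therefore hard. ⊠

The programs in Theorem 5 are chosen along with the functions. This matches the definition of learning in [1], which demands success on every correct preamble. It is also necessary, because a padded program for $f_1$ could carry a program for $f_3$.

## V. Conclusions

The existence of strictly nonredundant training sequences follows from one addition and Gold's diagonal argument. The version in which one sequence defeats a machine everywhere follows from a maximal choice and a count of preambles. Taking a team of one in Theorem 5 gives the statement in the introduction of [1]. Taking a team of $n-1$ and the last position gives the super nonredundancy theorem of that paper.

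## References

1. Angluin, D., Gasarch, W. I., and Smith, C. H. Training sequences. *Theoretical Computer Science 66* (1989), 255–272.

2. Blum, L. and Blum, M. Toward a mathematical theory of inductive inference. *Information and Control 28* (1975), 125–155.

3. Case, J., Jain, S., Ott, M., Sharma, A., and Stephan, F. Robust learning aided by context. In *Proceedings of COLT*, 1998.

4. Case, J. and Kötzing, T. Strongly non-U-shaped learning results by general techniques. In *Proceedings of COLT*, 2010.

5. Gasarch, W. I. and Smith, C. H. Learning concepts from subconcepts. Computer Science Department TR 1747, University of Maryland, 1986.

6. Gold, E. M. Language identification in the limit. *Information and Control 10* (1967), 447–474.

7. Kinber, E., Smith, C. H., Velauthapillai, M., and Wiehagen, R. On learning multiple concepts in parallel. In *Proceedings of COLT*, 1993.

8. Pitt, L. A characterization of probabilistic inference. In *Proceedings of the 25th Annual Symposium on Foundations of Computer Science*, 1984.

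9. Smith, C. H. The power of pluralism for automatic program synthesis. *Journal of the ACM 29* (1982), 1144–1165.
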